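\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An elementary proof of the convergence criterion for Lubkin's series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lubkin's series expands the mean von Neumann entropy of an $m$-dimensional
subsystem of a Haar-random pure state about the maximally mixed state. In 2014,
Dyer showed that it converges if and only if $m\le2$, by evaluating all of its
terms in closed form. We prove this theorem in a few lines, for every finite
dimension of the reservoir, without evaluating any term. Convergence holds because
the eigenvalues of a density operator lie between $0$ and $1$. Divergence holds
because nearly unentangled states have positive probability, and their
contribution to an even moment cannot be cancelled.
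\end{abstract}

\section{Introduction}

This paper concerns a theorem of Dyer \cite{Dyer} about a series introduced by
Lubkin \cite{Lubkin}. Let $m$ and $n$ be positive integers, and let $x$ be a unit
vector in $\mathbb{C}^m\otimes\mathbb{C}^n$, drawn from the normalised surface
measure on the unit sphere (the Haar measure). We write $\langle\,\cdot\,\rangle$
for the mean, $\hat\rho$ for the reduced density operator on $\mathbb{C}^m$, and
$S_{m,n}=-\Tr[\hat\rho\ln\hat\rho]$ for its entropy. Expanding the entropy about
$\hat\rho_0=\hat{\mathbf 1}/m$ and averaging term by term produces Lubkin's series
\begin{equation}\label{eq:series}
\ln m+\sum_{r=1}^{\infty}T_r,\qquad
T_r=\frac{(-1)^r m^r}{r(r+1)}\bigl\langle\Tr[(\hat\rho-\hat\rho_0)^{r+1}]\bigr\rangle .
\end{equation}
By stopping at $r=1$, Lubkin arrived at the estimate
\begin{equation}\label{eq:approx}
\langle S_{m,n}\rangle\simeq\ln m-\frac{m^2-1}{2(mn+1)}\qquad(n\gg m),
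\end{equation}
which is borne out by the exact formula later conjectured by Page \cite{Page} and
proved in \cite{Foong,Sanchez,Sen}.

Working on a problem suggested by Kay, Dyer showed that (\ref{eq:series})
nevertheless converges only for $m\le2$, and that it does converge in those cases
\cite[Theorem 2]{Dyer}. His proof, the only earlier one known to us, has three
stages. It first computes $\langle\Tr[\hat\rho^{\,r}]\rangle$ from the joint
eigenvalue density of Lloyd and Pagels \cite{Lloyd}, using Laguerre polynomials in
the manner of Sen \cite{Sen}. It then converts the result into a triple sum for
$T_r$, and finally finds the dominant part of that sum. Other derivations of the
mean traces are available \cite{Bianchi,Gersdorff}, including a recent one by
characters of the symmetric group, but using them would replace only the first
stage.

Our aim is to show that all three stages can be omitted. A series diverges as soon
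as its odd-numbered terms fail to tend to zero. In (\ref{eq:series}) these terms
involve even powers of a Hermitian operator, so their size can be bounded below by
keeping one eigenvalue and one small set of states. The underlying principle is
classical: it is the argument by which the $L^p$ norms of a bounded random
variable are shown to tend to its essential supremum. Our contribution is to
observe that it settles Dyer's theorem.

The complete proof consists of Section \ref{sec:prelim} and Section
\ref{sec:general}, and uses no result from the papers cited above. Two appendices,
on which it does not depend, recover Dyer's rate of divergence for $m\ge3$ and
explain why truncating the series works when $m$ is fixed and $n$ is large.

\section{Preliminaries}\label{sec:prelim}

Arrange the components of $x$ in an orthonormal product basis as an $m\times n$
matrix $X=(x_{ij})$, so that $\hat\rho=XX^\dagger$. Let $y_1\ge\dots\ge y_m$ be
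the eigenvalues of the Hermitian matrix
\[
Y=m(\hat\rho-\hat\rho_0)=m\hat\rho-\hat{\mathbf 1}.
\]
In this notation,
\begin{equation}\label{eq:term}
T_r=\frac{(-1)^r}{m\,r(r+1)}\Bigl\langle\sum_{i=1}^m y_i^{\,r+1}\Bigr\rangle .
\end{equation}

\begin{lem}\label{lem:eig}
For every unit vector $x$, all the $y_i$ lie in $[-1,m-1]$, and
$y_1\ge m|x_{11}|^2-1$.
\end{lem}

\begin{proof}
The matrix $\hat\rho$ is positive semidefinite with trace one, so its eigenvalues
lie in $[0,1]$. The largest of them is at least the diagonal entry
$\hat\rho_{11}=\sum_j|x_{1j}|^2\ge|x_{11}|^2$.
\end{proof}

\section{Example case: $n=1$}

The cause of the divergence can already be seen when the reservoir is trivial.
Every state is then a product state, so $y_1=m-1$ and $y_2=\dots=y_m=-1$, and
(\ref{eq:term}) becomes
\[
T_r=\frac{(-1)^r(m-1)^{r+1}-(m-1)}{m\,r(r+1)} .
\]
These terms are summable if $m\le2$ and grow exponentially if $m\ge3$. When
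$m,n\ge2$ the product states have measure zero, but a neighbourhood of one of them
will serve equally well.

\section{The general case}\label{sec:general}

\begin{thm}[Dyer]\label{thm:main}
For all positive integers $m$ and $n$, Lubkin's series (\ref{eq:series}) is
convergent precisely when $m\le2$. In that case it converges absolutely, while for
$m\ge3$ its terms are unbounded.
\end{thm}

\begin{proof}
Suppose that $m\le2$. By Lemma \ref{lem:eig}, $|y_i|\le1$ for all $i$. Hence
(\ref{eq:term}) gives $|T_r|\le1/(r(r+1))$, which is summable.

Suppose that $m\ge3$. The unit vectors with $|x_{11}|^2>5/6$ form a non-empty open
subset of the sphere, which therefore has some measure $c>0$. On this set, Lemma
\ref{lem:eig} gives $y_1>3\cdot\frac56-1=\frac32$. If $r$ is odd, then every
$y_i^{\,r+1}$ is non-negative on the whole sphere, so (\ref{eq:term}) gives
\[
|T_r|\ge\frac{c\,(3/2)^{r+1}}{m\,r(r+1)} .
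\]
As $c$ does not depend on $r$, the right-hand side tends to infinity.
\end{proof}

\section{Discussion and Conclusions}

The threshold in Theorem \ref{thm:main} comes from the radius of convergence of
the logarithm. Since $\sum_iy_i=0$, we have
\begin{equation}\label{eq:entropy}
S_{m,n}=\ln m-\frac1m\sum_{i=1}^m f(y_i),\qquad f(y)=(1+y)\ln(1+y)-y,
\end{equation}
where $f(-1)=1$. The Taylor series $\sum_{r\ge1}(-y)^{r+1}/(r(r+1))$ converges to
$f$ uniformly on $[-1,1]$ and diverges outside it, and this interval contains
$[-1,m-1]$ only for $m\le2$. In those cases uniform convergence allows us to
average term by term, so the sum of (\ref{eq:series}) is indeed
$\langle S_{m,n}\rangle$.

The proof also makes very little use of the Haar measure. For an arbitrary
probability distribution on $m\times m$ density matrices, (\ref{eq:series})
converges if and only if the largest eigenvalue of $\hat\rho$ is almost surely at
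most $2/m$. Indeed, if $y_1\le1$ almost surely, the first half of the proof
applies. Otherwise there is a $\theta>1$ such that $y_1>\theta$ with positive
probability, and the second half applies with $\theta$ in place of $3/2$.

We have not rederived Dyer's closed form for
$\langle\Tr[\hat\rho^{\,r}]\rangle$. It is unnecessary for the question of
convergence, but has a separate use in the enumeration of hypermaps
\cite{DyerMaps}.

\section*{Appendix 1: The exact rate of divergence}

Dyer's calculation also yields the leading behaviour of $T_r$, which can be read
from equation (18) of \cite{Dyer}. This too can be found without the joint
eigenvalue density.

\begin{prop}
Fix $m\ge3$ and $n\ge1$, and put $a=(m-1)/m$ and $d=(m-1)(n-1)$. As $r\to\infty$,
\[
T_r\sim(-1)^r\,\frac{\Gamma(mn)}{\Gamma(m)\Gamma(n)}\,a^{d+1}\,\frac{(m-1)^r}{r^{d+2}} .
\]
\end{prop}

\begin{proof}
We use the standard fact that the squared moduli $w_1,\dots,w_N$ of the
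coordinates of a Haar-random unit vector in $\mathbb{C}^N$ are uniformly
distributed on the simplex. By Dirichlet's integral, a monomial $\prod_iw_i^{k_i}$
of degree $k$ then has mean $(N-1)!\prod_ik_i!/(k+N-1)!$, and a sum of $b$ of the
$w_i$, where $0<b<N$, has the beta distribution with parameters $(b,N-b)$.

Let $u$ be a Haar-random unit vector in $\mathbb{C}^m$, independent of $x$. We
average $(u^\dagger Yu)^k$ in two orders. (Both evaluations are known; see
\cite[Proposition 5.1]{Shadow1} and \cite[Section 7.1]{Shadow2}.) For fixed $x$,
diagonalising $Y$ and applying the multinomial theorem shows that the mean over
$u$ is $h_k(y)/\binom{k+m-1}{m-1}$, where $h_k(y)$ is the sum of all monomials of
degree $k$ in $y_1,\dots,y_m$. For fixed $u$, unitary invariance lets us take $u$
to be the first basis vector. Then $u^\dagger Yu=m-1-ms$, where
$s=\sum_{i\ge2}\sum_j|x_{ij}|^2$ is a sum of $b=(m-1)n$ squared moduli. Therefore
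\[
\langle h_k(y)\rangle=\binom{k+m-1}{m-1}\frac{\Gamma(mn)}{\Gamma(b)\Gamma(n)}
\int_0^1(m-1-ms)^k s^{b-1}(1-s)^{n-1}\,ds .
\]
The range $s>a$ contributes at most $1$ in modulus to the integral. With $s=at/k$,
the remaining range contributes
\[
(m-1)^k\Bigl(\frac ak\Bigr)^{b}\int_0^k\Bigl(1-\frac tk\Bigr)^k t^{b-1}
\Bigl(1-\frac{at}{k}\Bigr)^{n-1}dt .
\]
The last integrand is dominated by its pointwise limit $e^{-t}t^{b-1}$, so its
integral tends to $\Gamma(b)$. Since $b-(m-1)=d$, we obtain
\begin{equation}\label{eq:hk}
\langle h_k(y)\rangle\sim\frac{\Gamma(mn)}{\Gamma(m)\Gamma(n)}\,a^{b}\,\frac{(m-1)^k}{k^{d}} .
\end{equation}

It remains to compare $h_k(y)$ with $\Tr[Y^k]$. Fix $0<\varepsilon\le1/2$, and let
$E$ be the set of states with $y_1>m-1-\varepsilon$. Outside $E$, all the $|y_i|$
are at most $m-1-\varepsilon$. Both quantities are then
$\mathcal{O}(k^{m-1}(m-1-\varepsilon)^k)$, which is negligible compared with
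(\ref{eq:hk}).

On $E$ we have $y_1>3/2$, and the non-negative numbers $1+y_2,\dots,1+y_m$ have
sum $m-1-y_1<\varepsilon$. For $i\ge2$, the ratios $z_i=y_i/y_1$ therefore satisfy
$|z_i|\le2/3$ and $1-z_i=a^{-1}+\mathcal{O}(\varepsilon)$. Hence, uniformly on $E$
as $k\to\infty$, we have $\Tr[Y^k]/y_1^k\to1$ and
\[
\frac{h_k(y)}{y_1^k}=\sum_{l=0}^k h_l(z_2,\dots,z_m)\longrightarrow
\prod_{i=2}^m\frac1{1-z_i}=a^{m-1}\bigl(1+\mathcal{O}(\varepsilon)\bigr),
\]
with an implied constant depending only on $m$. Letting $k\to\infty$ and then
$\varepsilon\to0$ gives
$\langle\Tr[Y^k]\rangle\sim a^{-(m-1)}\langle h_k(y)\rangle$. The result follows
from (\ref{eq:term}) and (\ref{eq:hk}) with $k=r+1$.
\end{proof}

\section*{Appendix 2: Why truncation of the series works}

Dyer found the accuracy of (\ref{eq:approx}) surprising in view of the divergence,
and confirmed it from Page's formula \cite[Appendix 3]{Dyer}. For fixed $m$ it can
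be explained from the series itself. Write $\Sigma_N=\ln m+\sum_{r=1}^NT_r$, so
that $\Sigma_1$ is the right-hand side of (\ref{eq:approx}).

\begin{prop}
For all $m,n\ge1$ and every even $N\ge0$,
\begin{equation}\label{eq:error}
0\le\Sigma_N-\langle S_{m,n}\rangle\le(N+2)\,|T_{N+1}| .
\end{equation}
For fixed $m$ and any fixed integer $N\ge0$, as $n\to\infty$,
\[
\langle S_{m,n}\rangle=\Sigma_N+\mathcal{O}\bigl(n^{-\lceil N/2\rceil-1}\bigr).
\]
\end{prop}

\begin{proof}
For all $y\ge-1$, Taylor's formula and the finite geometric series give
\[
f(y)=y^2\int_0^1\frac{1-t}{1+ty}\,dt
=\sum_{r=1}^N\frac{(-y)^{r+1}}{r(r+1)}+(-y)^{N+2}\int_0^1t^N\,\frac{1-t}{1+ty}\,dt .
\]
The fraction $(1-t)/(1+ty)$ lies in $[0,1]$ for $0\le t<1$. For even $N$, the
remainder therefore lies between $0$ and $y^{N+2}/(N+1)$. Inserting this in
(\ref{eq:entropy}) and using (\ref{eq:term}) proves (\ref{eq:error}).

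For the second statement we use the usual Gaussian model of the Haar measure (see,
for example, \cite{Zyczkowski}). Let $G$ be an $m\times n$ matrix of independent
standard complex Gaussian variables, with columns $g_1,\dots,g_n$, and let
$\tau=\sum_j\|g_j\|^2$. Then $X=G/\sqrt\tau$ is Haar-distributed and independent
of $\tau$. Moreover $\tau Y=\sum_jZ_j$, where the matrices
$Z_j=mg_jg_j^\dagger-\|g_j\|^2\hat{\mathbf 1}$ are independent, have mean zero and
finite moments, and share a distribution that does not depend on $n$. Thus
\[
\langle\tau^k\rangle\langle\Tr[Y^k]\rangle
=\sum_{j_1,\dots,j_k=1}^n\langle\Tr[Z_{j_1}\cdots Z_{j_k}]\rangle .
\]
A summand vanishes if some index occurs exactly once. For fixed $m$ and $k$, this
leaves $\mathcal{O}(n^{\lfloor k/2\rfloor})$ summands, each bounded independently
of $n$. Since $\langle\tau^k\rangle\ge\langle\tau\rangle^k=(mn)^k$, it follows
that $\langle\Tr[Y^k]\rangle=\mathcal{O}(n^{-\lceil k/2\rceil})$, and so
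$T_{N+1}=\mathcal{O}(n^{-\lceil N/2\rceil-1})$. For even $N$ the claim now follows
from (\ref{eq:error}). For odd $N$ it follows from the even case, because
$\Sigma_N=\Sigma_{N+1}-T_{N+1}$.
\end{proof}

\end{document}
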